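# Learning From Sampled Reviews: Hidden Beliefs and Sharp Information Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Xon (2026) bounds the learning exponent of a review summary by a Kullback–Leibler divergence that holds the reviewer's belief fixed across qualities. This refutes the cross-boundary rate of Acemoglu, Makhdoumi, Malekian, and Ozdaglar (2022). This paper finds what replaces the bound when customers read samples chosen without regard to content, and learning is measured per review read. Review laws are assumed positive, continuous, and separated, and samples grow faster than logarithmically. The best exponent consistent with complete learning is the divergence maximized over the reviewer's belief under the alternative quality. With binary reviews and positive selection, this is the refuted formula. Fresh uniform samples from large pools of comparably informed reviewers deliver that formula when its likelihood test classifies every possible review law correctly. In a binary positive-selection market where the test mistakes a distrusted good product for a bad one, the lower limit of the low-quality exponent drops to a Jeffreys divergence. A coarser display restores the formula. In Xon's example, the same-belief, Jeffreys, and optimal exponents under low quality are 0.0288, 0.0612, and 0.2176.

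JEL Codes: C11, C44, D83, L15

Keywords: Bayesian learning, information bounds, online reviews, random sampling, selection effect

## 1. Introduction

Acemoglu et al. (2022) model a market in which beliefs determine who buys, and therefore what the next review says. Write $\pi_Q(q)$ for the law of a review when quality is $Q\in\{0,1\}$ and its author assigns probability $q$ to quality one. Their Theorem 4 states that, under quality zero, customers who see review frequencies learn at the cross-boundary rate $D(\pi_0(0)\|\pi_1(1))$. Xon (2026) disproves this statement. Under complete learning, no summary of the history has an exponent above the same-belief divergence $D(\pi_0(0)\|\pi_1(0))$, which can be much smaller.

That bound uses the fact that the whole history contains everything its authors read. A customer who reads a sample need not know what the sampled reviewers believed. Their beliefs are evidence about quality, and selection carries this evidence into their reviews.

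This paper determines how much a review can be worth to such a reader. Throughout, there are finitely many categories, and the review laws are positive, continuous, and separated across qualities. Samples are chosen without regard to content and grow faster than $\log n$. Exponents are measured per review read. Theorem 1 shows that the best quality-zero exponent consistent with complete learning is

$$\max_{q\in[0,1]} D(\pi_0(0)\|\pi_1(q)). \tag{1}$$

One system attains this value and its quality-one counterpart simultaneously. Xon's divergence is the term $q=0$, and the published divergence is the term $q=1$. With binary reviews and positive selection, the published formula is therefore the sharp bound.

The remaining results concern a simpler system. Each customer sees the category frequencies in a fresh uniform sample from a much larger pool, most of whose members read nearly as many reviews as she does. The published formula corresponds to a likelihood test of $\pi_0(0)$ against $\pi_1(1)$. If this test assigns every law $\pi_Q(q)$ to the correct quality, both published rates hold exactly (Theorem 2).

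The test can instead assign $\pi_1(0)$, the law of a good product that customers distrust, to quality zero. Customers using the test would then sustain the mistake forever with positive probability. Bayesian customers do escape, but only because the mistake is likely enough for them to suspect it. Under the ordering and classification conditions of Theorem 3, which hold in this case for binary reviews with positive selection, that probability can be computed. In the binary case, the lower limit of the exponent is the Jeffreys divergence

$$D(\pi_0(0)\|\pi_1(0))+D(\pi_1(0)\|\pi_0(0)).$$

Xon's example falls in this second regime. Under quality zero, an ordered initial segment of the history yields 0.0288 per review. The exact frequency in a fresh sample has lower limit 0.0612. A fixed coarsening of that frequency yields 0.2176, which is optimal.

The idea that a persistent wrong consensus limits the speed of learning comes from Harel et al. (2021), Huang, Strack, and Tamuz (2024), and Brandl (2025). Liu (2026) shows that such a consensus determines the exact equilibrium rate for symmetric binary signals under complete observation. Those papers study error probabilities for a fixed set of long-lived agents with private signals. Here customers act once and read different samples, and the object is the almost-sure posterior exponent. Banerjee and Fudenberg (2004) study long-run learning from random samples. Dasaratha and He (2026) quantify the information lost when observed agents share unobserved sources. Immorlica et al. (2018) study transitive subhistories, the kind of sample to which Xon's argument extends.

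The next section locates the step of that argument which sampling changes. The sharp bound follows. Likelihood estimates for fresh samples then give the two regimes and the coarser display. Binary markets and two primitive examples precede a statement of scope.

## 2. The same-history argument

Customer $n$ produces a review $Y_n$ in one of $J$ categories. As in Xon's example, not buying is included in a category. Let $\Delta$ be the probability simplex, $\|\cdot\|$ the maximum norm, and $D$ relative entropy. The maps $\pi_Q:[0,1]\to\Delta$ are continuous and have positive coordinates. Let $K_Q$ be the convex hull of the range of $\pi_Q$. The standing separation assumption is

$$K_0\cap K_1=\varnothing. \tag{2}$$

For two categories, this is strict separation. Let $\kappa>0$ be the least value of $D(x\|x')$ with $x$ in one hull and $x'$ in the other.

A *sampling system* specifies sets $N_n\subseteq\{1,\dots,n-1\}$ of deterministic size $m_n$, where $m_n/\log n\to\infty$. The sets are drawn before any review is written, from a joint law that does not depend on quality. Customer $n$ sees a finite-valued signal $S_n$, computed from $N_n$, the reviews $(Y_t)_{t\in N_n}$, and possibly an independent randomization. She knows her date, the system, and the prior $\eta\in(0,1)$ on quality one. Her posterior is $q_n=\mathbb P(Q=1\mid S_n)$. Given quality, the sets, and everything up to $S_n$, her review has law $\pi_Q(q_n)$.

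Learning is *complete* if $q_n\to Q$ almost surely under each conditional law $\mathbb P_Q$. The exponent per review read is

$$R_{Q,n}=-\frac1{m_n}\log|q_n-Q|. \tag{3}$$

If $\ell_n$ is the log likelihood ratio of $S_n$ for quality zero against quality one, then $m_nR_{0,n}=\max\{\ell_n,0\}+O(1)$. Put $\mu_Q=\pi_Q(Q)$ and

$$d_Q=D(\mu_Q\|\pi_{1-Q}(Q)),\qquad c_Q=D(\mu_Q\|\mu_{1-Q}),\qquad \bar d_Q=\max_q D(\mu_Q\|\pi_{1-Q}(q)). \tag{4}$$

Thus $d_Q$ is Xon's bound and $c_Q$ is the published rate.

As a benchmark, show customer $n$ the first $m_n$ reviews in order. These reviews determine their authors' beliefs, so

$$\ell_n=\sum_{t\le m_n}\log\frac{\pi_0(q_t)(Y_t)}{\pi_1(q_t)(Y_t)}.$$

Under $\mathbb P_0$, the terms are bounded and have conditional means $D(\pi_0(q_t)\|\pi_1(q_t))\ge\kappa$. The martingale strong law gives $q_n\to0$, and then $R_{0,n}\to d_0$. This is the calculation behind Xon's Theorem 1. For a general sample, the numerator and denominator average over different conditional laws of $q_t$.

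Two standard estimates will be used repeatedly. For any deterministic set $V$ of dates, let $X_V$ be the category frequency on $V$. Azuma's inequality gives

$$\mathbb P_Q\left(\Big\|X_V-\frac1{|V|}\sum_{t\in V}\pi_Q(q_t)\Big\|>\varepsilon\right)\le 2Je^{-|V|\varepsilon^2/2}, \tag{5}$$

also conditionally on the history before the first date in $V$. By the method of types, $m$ independent draws from $x$ have a given feasible frequency $y$ with probability between $(m+1)^{-J}e^{-mD(y\|x)}$ and $e^{-mD(y\|x)}$. There are at most $(m+1)^J$ feasible frequencies (Cover and Thomas 2006, Chapter 11).

**LEMMA 1 (From tests to posteriors).** *Let $C_n$ be events determined by $S_n$ that occur for all large $n$, $\mathbb P_Q$-almost surely. If $\mathbb P_{1-Q}(C_n)\le e^{-m_n(R-o(1))}$, then $\liminf_nR_{Q,n}\ge R$, $\mathbb P_Q$-almost surely.*

PROOF. Take $Q=0$. For $\varepsilon>0$,

$$\mathbb P_0\big(C_n,\ \ell_n<m_n(R-\varepsilon)\big)\le e^{m_n(R-\varepsilon)}\mathbb P_1(C_n)\le e^{-m_n(\varepsilon-o(1))}.$$

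This is summable because $m_n/\log n\to\infty$. Apply Borel–Cantelli. □

## 3. A sharp information bound for sampled reviews

**THEOREM 1 (The best exponent per review read).** *(a) Every sampling system with complete learning satisfies $\limsup_nR_{Q,n}\le\bar d_Q$, $\mathbb P_Q$-almost surely, for both qualities.*

*(b) There is a sampling system with $m_n\sim\sqrt n$ and complete learning such that $R_{Q,n}\to\bar d_Q$, $\mathbb P_Q$-almost surely, for both qualities.*

PROOF. (a) Take $Q=0$ and fix $n$. For $t\in N_n$, let $a_t$ and $b_t$ be the laws of $Y_t$ under $\mathbb P_0$ and $\mathbb P_1$, conditional on $N_n$ and the earlier reviews in $N_n$. They are averages of review laws, so $a_t\in K_0$ and $b_t\in K_1$. The dated sample has log likelihood ratio

$$L_n=\sum_{t\in N_n}\log\frac{a_t(Y_t)}{b_t(Y_t)}.$$

Its terms are uniformly bounded. Given the sets and everything up to $S_t$, the $\mathbb P_0$-mean of term $t$ is

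$$D(\mu_0\|b_t)-D(\mu_0\|a_t)+O(\|\pi_0(q_t)-\mu_0\|). \tag{6}$$

Convexity gives $D(\mu_0\|b_t)\le\bar d_0$. Complete learning makes the average of the error terms over $N_n$ vanish almost surely. Azuma's inequality and Borel–Cantelli therefore give $\limsup_nL_n/m_n\le\bar d_0$.

The signal is a garbling of the dated sample, so $\mathbb E_0[e^{-L_n}\mid S_n]=e^{-\ell_n}$. Markov's inequality gives $\mathbb P_0(\ell_n>L_n+\varepsilon m_n)\le e^{-\varepsilon m_n}$. Another application of Borel–Cantelli proves (a).

(b) Let $q_Q^*$ attain the maximum defining $\bar d_Q$, and let $3\delta$ be the distance between $K_0$ and $K_1$. Call the customers at dates $1,4,9,\dots$ the *panel*. Write $f_k$ for the frequency of the first $k$ panel reviews.

The first two customers see nothing. For $n\ge3$, the sample consists of all $k=k(n)$ earlier panel reviews and the $\lfloor n^{1/4}\rfloor$ most recent non-panel reviews. Thus $m_n\sim k\sim\sqrt n$. The *verdict* is the quality whose hull is nearer to the frequency of these non-panel reviews, with ties assigned to zero. A *conflict of type $Q$* occurs if $\|f_k-\mu_Q\|\le\delta$ and the verdict is $1-Q$.

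In such a conflict, the platform shows only a message called flag $Q$. Without a conflict, it shows each flag $Q\in\{0,1\}$ with probability

$$n^{-2}(1-\eta)q_Q^*\quad\text{if the verdict is one},\qquad n^{-2}\eta(1-q_Q^*)\quad\text{if the verdict is zero}.$$

Otherwise it shows the ordered panel record.

By (5), wrong verdicts and conflicts have probability $o(n^{-2})$ under both qualities. Bayes' rule then shows that the posterior after flag $Q$ converges to $q_Q^*$. Almost surely, only finitely many flags appear.

Consider the event that the record is shown and $f_k$ lies within $\delta$ of $K_Q$. By (5), it occurs eventually under $\mathbb P_Q$, and its $\mathbb P_{1-Q}$-probability is exponentially small in $k$. Lemma 1 gives complete learning. Hence $f_k\to\mu_Q$ under $\mathbb P_Q$.

Fix $\varepsilon\in(0,\delta]$. Let $C_n$ be the event that the record is shown and $\|f_j-\mu_0\|\le\varepsilon$ for all $\sqrt k\le j\le k$. It occurs eventually under $\mathbb P_0$.

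Now work under $\mathbb P_1$. The non-panel reviews sampled for panelist $j+1$ are all written after date $j^2$. Given any first $j$ panel reviews with $\|f_j-\mu_0\|\le\varepsilon$, she therefore sees flag zero with probability $1-o(1)$. Her conditional review law is $\pi_1(q_0^*)+o(1)$, uniformly over these records as $j\to\infty$.

By positivity, each record allowed by $C_n$ has $\mathbb P_1$-probability at most $e^{o(k)}$ times its probability under independent draws from $\pi_1(q_0^*)$. The method of types yields

$$\mathbb P_1(C_n)\le\exp\Big\{-k\min_{\|y-\mu_0\|\le\varepsilon}D(y\|\pi_1(q_0^*))+o(k)\Big\}.$$

Apply Lemma 1, let $\varepsilon\downarrow0$, and use (a). Interchanging the qualities proves the other limit. □

The flags mix rare histories with typical ones to induce a chosen posterior, a device from Bayesian persuasion (Kamenica and Gentzkow 2011). Along a typical path they eventually disappear. They raise the exponent by changing what reviewers would have believed under the other quality.

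## 4. Likelihoods of fresh samples

Give customer $n$ a deterministic pool $V_n\subseteq\{1,\dots,n-1\}$ of size $M_n$. Draw $N_n$ uniformly among its subsets of size $m_n$, independently across customers. Let $Z_n$ be the sample frequency. Call the schedule *regular* if

$$\frac{m_n}{\log n}\to\infty,\qquad \frac{M_n}{m_n}\to\infty,\qquad \frac{|\{t\in V_n:m_t<sm_n\}|}{M_n}\to0\quad\text{for every }s<1. \tag{7}$$

One example samples $\lfloor(\log n)^2\rfloor$ reviews from the whole past. Another samples about $n^\alpha$ of the last $n^\beta$ reviews, where $0<\alpha<\beta<1$. All schedules below are regular, and $S_n$ is a function of $Z_n$.

Let $\mathcal F_t$ be generated by the samples and reviews through date $t$. Under $\mathbb P_Q$, define the pool's average review law

$$U_n=\frac1{M_n}\sum_{t\in V_n}\pi_Q(q_t)\in K_Q.$$

A sequence of events is *negligible* if, for every $L$, its probabilities are eventually below $e^{-Lm_n}$. By (5), the events

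$$E_n=\big\{\|X_{V_n}-U_n\|>(m_n/M_n)^{1/4}\big\}\in\mathcal F_{n-1}$$

are negligible. Outside $E_n$, each successive draw from the pool has category $i$ with conditional probability $U_n(i)(1+o(1))$. The method of types gives

$$\mathbb P_Q(Z_n=y\mid\mathcal F_{n-1})=e^{-m_n(D(y\|U_n)+o(1))}\quad\text{outside }E_n, \tag{8}$$

uniformly over histories and feasible frequencies. Pinsker's inequality $D(y\|x)\ge2\|y-x\|^2$ then gives, for fixed $\rho>0$ and large $n$,

$$\mathbb P_Q(\|Z_n-U_n\|>\rho\mid\mathcal F_{n-1})\le e^{-m_n\rho^2}\quad\text{outside }E_n. \tag{9}$$

These estimates use only $m_n$, $M_n$, and the fact that the conditional review laws lie in $K_Q$.

The divergence is bounded on $\Delta\times K_Q$, so $E_n$ can be ignored when taking expectations in (8). Uniformly over feasible $y$,

$$\mathbb P_Q(Z_n=y)=e^{-m_n(I_{Q,n}(y)+o(1))},\qquad I_{Q,n}(y):=-\frac1{m_n}\log\mathbb E_Qe^{-m_nD(y\|U_n)}. \tag{10}$$

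The functions $I_{Q,n}$ are defined on all of $\Delta$. They are uniformly bounded and equicontinuous, because $D$ is uniformly continuous on $\Delta\times K_Q$. They satisfy $I_{Q,n}(y)\ge D(y\|K_Q):=\min_{x\in K_Q}D(y\|x)$.

Set

$$\gamma=\min_y\max_QD(y\|K_Q)>0,\qquad A_0=\{y:D(y\|K_0)\le D(y\|K_1)\},\qquad A_1=\Delta\setminus A_0.$$

Then $A_Q$ contains a neighborhood of $K_Q$, and $D(y\|K_{1-Q})\ge\gamma$ on $A_Q$.

**LEMMA 2 (Typical pools).** *Suppose $S_n$ reveals whether $Z_n\in A_0$. Then learning is complete and, uniformly in $y$,*

$$I_{Q,n}(y)\le D(y\|\mu_Q)+o(1). \tag{11}$$

*If $S_n$ also reveals $Z_n$ on fixed neighborhoods of $\mu_0$ and $\mu_1$, then*

$$R_{Q,n}=I_{1-Q,n}(\mu_Q)+o(1)\qquad\mathbb P_Q\text{-almost surely}. \tag{12}$$

PROOF. By (9) and Borel–Cantelli, $Z_n-U_n\to0$ almost surely. Thus $Z_n\in A_Q$ eventually under $\mathbb P_Q$. Equation (10) gives $\mathbb P_{1-Q}(Z_n\in A_Q)\le e^{-m_n(\gamma-o(1))}$, so Lemma 1 gives complete learning.

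It follows that $U_n$ and $Z_n$ converge to $\mu_Q$ almost surely. Restricting the expectation in (10) to small neighborhoods of $\mu_Q$ proves (11). In particular, $I_{Q,n}(Z_n)\to0$. Bayes' rule, (10), and equicontinuity give (12). □

Sampling noise misleads individual customers with probability exponentially small in $m_n$. These errors average out in a large pool. The next lemma isolates the errors that can move the pool itself.

**LEMMA 3 (Atypical pools).** *Fix $Q$ and $w\in[0,\infty)$. Suppose events $G_t\in\mathcal F_{t-1}$ satisfy $\mathbb P_Q(G_t)\le e^{-m_t(w-o(1))}$, and $\mathbb E_Q[\,|q_t-Q|\mid\mathcal F_{t-1}]\to0$ uniformly outside $G_t$. Then, for every $\varepsilon>0$,*

$$\mathbb P_Q(\|U_n-\mu_Q\|>\varepsilon)\le e^{-m_n(w-o(1))}. \tag{13}$$

PROOF. Assume $w>0$, fix $s\in(0,1)$, and let $V_n'=\{t\in V_n:m_t\ge sm_n\}$. This set contains a fraction $1-o(1)$ of the pool. Its earliest date tends to infinity because $t>m_t$. The union of the events $G_t$ over $V_n'$ has probability at most $ne^{-sm_n(w-o(1))}$.

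Outside this union, the average of $\mathbb E_Q[\pi_Q(q_t)\mid\mathcal F_{t-1}]$ over $V_n$ is $\mu_Q+o(1)$. By Azuma's inequality, $U_n$ differs from that average by more than $\varepsilon/2$ only on a negligible event. Use $\log n=o(m_n)$ and let $s\uparrow1$. □

Now suppose $S_n=Z_n$. Call $v$ a *confusion cost* for quality $Q$ if there are $x\in K_Q$ and a subsequence along which

$$I_{Q,n}(x)\to v,\qquad \limsup I_{1-Q,n}(x)\le v.$$

Along this subsequence, a sample near $x$ fails to favor the true quality at an exponential rate. Let $w_Q$ be the infimum of these costs, with $w_Q=\infty$ if there are none.

**LEMMA 4 (The cost of a wrong consensus).** *Suppose $S_n=Z_n$. Then (13) holds for every finite $w\in[0,w_Q]$, and*

$$\liminf_nI_{Q,n}(y)\ge\min\{D(y\|\mu_Q),\ w_Q+D(y\|K_Q)\}. \tag{14}$$

PROOF. For (13), it suffices to treat $0<w<w_Q$. There is $\delta>0$ such that, for all large $t$ and all $x\in K_Q$,

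$$I_{Q,t}(x)\le w\quad\Longrightarrow\quad I_{1-Q,t}(x)\ge I_{Q,t}(x)+\delta.$$

Otherwise compactness and equicontinuity would produce a confusion cost at most $w$.

Let $G_t=E_t\cup\{I_{Q,t}(U_t)>w\}$. Outside $G_t$, every frequency within some fixed distance $\rho$ of $U_t$ satisfies $I_{1-Q,t}-I_{Q,t}\ge\delta/2$. By (9) and (10), the conditional mean of $|q_t-Q|$ vanishes uniformly there.

To bound $\mathbb P_Q(G_t)$, fix $\xi>0$. Cover $K_Q$ by finitely many subsets within each of which $D(x\|x')\le\xi$. If one such subset $C$ contains a point $x$ with $I_{Q,t}(x)>w$, then

$$e^{-m_t\xi}\,\mathbb P_Q(U_t\in C)\le e^{-m_tI_{Q,t}(x)}\le e^{-m_tw}.$$

Summing over these subsets and letting $\xi\downarrow0$ gives $\mathbb P_Q(G_t)\le e^{-m_t(w-o(1))}$. Lemma 3 proves (13).

For (14), split the expectation in (10) according to whether $\|U_n-\mu_Q\|\le\varepsilon$. Apply (13) to the second part and let $\varepsilon\downarrow0$. □

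## 5. The cross-boundary rate and its failure

Call quality $Q$ *recognizable* if

$$D(\pi_Q(q)\|\mu_Q)<D(\pi_Q(q)\|\mu_{1-Q})\qquad\text{for every }q\in[0,1]. \tag{15}$$

This says that the likelihood test of $\mu_0$ against $\mu_1$ identifies $Q$ whatever the reviewers believe. The difference of the two sides is linear in the first argument, so the inequality extends to all of $K_Q$.

**THEOREM 2 (Validity of the published rates).** *If both qualities are recognizable, then under every regular schedule with $S_n=Z_n$, $R_{Q,n}\to c_Q$, $\mathbb P_Q$-almost surely, for both $Q$.*

PROOF. Let $v$ be a confusion cost for a recognizable quality $Q$, arising at $x\in K_Q$. By (11) and (15),

$$v\le D(x\|\mu_Q)<D(x\|\mu_{1-Q}).$$

By (14) for the other quality,

$$v\ge\min\{D(x\|\mu_{1-Q}),\ w_{1-Q}+\kappa\}.$$

The minimum must therefore be its second entry. Hence recognizability of $Q$ alone implies

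$$w_Q\ge w_{1-Q}+\kappa. \tag{16}$$

When both qualities are recognizable, (16) forces $w_0=w_1=\infty$. Equations (11) and (14) give $I_{Q,n}(y)\to D(y\|\mu_Q)$, and (12) finishes the proof. □

For the second regime, write

$$\nu=\pi_1(0),\qquad r_0=D(\nu\|\mu_0),\qquad j_0=d_0+r_0.$$

The number $j_0$ is the Jeffreys divergence between the two review laws at belief zero.

**THEOREM 3 (The Jeffreys rate).** *Suppose quality zero is recognizable. Suppose also that the categories can be ordered so that $\nu(i)/\mu_0(i)$ is nondecreasing and every $\pi_1(q)$ first-order stochastically dominates $\nu$. Under every regular schedule with $S_n=Z_n$,*

$$\liminf_nR_{0,n}\ge\min\{c_0,j_0\}\qquad\mathbb P_0\text{-almost surely}.$$

*Equality holds if*

$$D(\nu\|\mu_0)<D(\nu\|\mu_1). \tag{17}$$

PROOF. The ordering makes $\nu$ least favorable in the sense of Huber and Strassen (1973). Directly, every $x\in K_1$ satisfies

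$$\begin{aligned}
D(x\|\mu_0)&=D(x\|\nu)+\sum_ix(i)\log\frac{\nu(i)}{\mu_0(i)}\ge D(x\|\nu)+r_0,\\
D(\mu_0\|x)-d_0&=-\sum_i\mu_0(i)\log\frac{x(i)}{\nu(i)}\ge1-\sum_ix(i)\frac{\mu_0(i)}{\nu(i)}\ge0.
\end{aligned} \tag{18}$$

By (14) and the first line of (18), every confusion cost for quality one is at least $\min\{r_0,w_0+\kappa\}$. By (16), $w_0\ge w_1+\kappa$. Thus $w_1\ge\min\{r_0,w_1+2\kappa\}$, which gives $w_1\ge r_0$. Now (12), (14), and the second line of (18) prove the lower bound.

The upper bound begins with the claim

$$\liminf_n\{I_{1,n}(\nu)-I_{0,n}(\nu)\}\le0. \tag{19}$$

Suppose it fails. By (10) and equicontinuity, there is $\rho>0$ such that $q_n\to0$ uniformly over samples with $\|Z_n-\nu\|\le\rho$.

For a date $T$, let $\mathbb P^T$ draw the first $T$ reviews independently from $\nu$ and later reviews from $\pi_1(q_t)$. Keep the sampling rule and the maps from samples to posteriors unchanged. Positivity gives $\mathbb P^T\ll\mathbb P_1$. Let $\sigma_t\in K_1$ be the conditional law of review $t$ under $\mathbb P^T$, and let $U_n^T$ be its average over $V_n$. By (5) and (9), the probabilities $\mathbb P^T(\|Z_n-U_n^T\|>\rho/2)$ have summable bounds that do not depend on $T$.

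Choose $T$ so that these bounds sum to less than one over $n>T$. Enlarge it so that, for $n>T$,

$$\|Z_n-\nu\|\le\rho\quad\Longrightarrow\quad q_n\le\tfrac12\ \text{ and }\ \|\pi_1(q_n)-\nu\|\le\rho/2.$$

With positive $\mathbb P^T$-probability, $\|Z_n-U_n^T\|\le\rho/2$ for every $n>T$. On this event, if $\|\sigma_t-\nu\|\le\rho/2$ for all $t<n$, then $\|Z_n-\nu\|\le\rho$, and so $\|\sigma_n-\nu\|\le\rho/2$. Induction gives $q_n\le1/2$ for all $n>T$. This contradicts complete learning under $\mathbb P_1$ and proves (19).

By (11) and (19), there is a subsequence along which

$$\mathbb E_1e^{-m_nD(\nu\|U_n)}\ge e^{-m_n(r_0+o(1))}.$$

Assume (17), and split this expectation into three parts for small $\varepsilon>0$. The part with $\|U_n-\mu_1\|\le\varepsilon$ has exponent strictly above $r_0$, by (17). The part with $U_n$ farther than $\varepsilon$ from both $\mu_1$ and $\nu$ has exponent at least $r_0+2\varepsilon^2$, by (13), $w_1\ge r_0$, and Pinsker's inequality. The remaining part must supply the lower bound. Along the subsequence, therefore,

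$$\mathbb P_1(\|U_n-\nu\|\le\varepsilon)\ge e^{-m_n(r_0+o(1))}. \tag{20}$$

Restrict the expectation defining $I_{1,n}(\mu_0)$ to this event and let $\varepsilon\downarrow0$. This gives $\liminf_nI_{1,n}(\mu_0)\le r_0+d_0$. Equation (11) also bounds this lower limit by $c_0$. Apply (12). □

Each term of $j_0$ is the cost of one event under quality one. The pool distrusts the product at cost $r_0$. A sample from that pool then looks typical of quality zero at cost $d_0$. A suitable loss of detail makes the first event negligible.

**PROPOSITION 1 (A coarser display).** *In every market satisfying (2), there is a fixed map $\phi$ such that the signal $S_n=\phi(Z_n)$ gives $R_{Q,n}\to c_Q$, $\mathbb P_Q$-almost surely, for both qualities and every regular schedule.*

PROOF. Let $B_Q=\{y:D(y\|\mu_Q)<\gamma/4\}\subseteq A_Q$. Display the exact frequency on $B_0\cup B_1$, and display only the label $Q$ on $A_Q\setminus B_Q$. Both parts of Lemma 2 apply.

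Since $D(\mu_{1-Q}\|\mu_Q)\ge\gamma$, the set $\{y:\gamma/4<D(y\|\mu_Q)<\gamma/2\}$ is nonempty and open. It lies in $A_Q\setminus B_Q$ and contains feasible frequencies for large $n$. By (10) and (11), every signal generated in $A_Q$, including the label, has $\mathbb P_Q$-probability at least $e^{-m_n(\gamma/2+o(1))}$. Its $\mathbb P_{1-Q}$-probability is at most $e^{-m_n(\gamma-o(1))}$.

Thus $q_n\to Q$ uniformly on $\{Z_n\in A_Q\}$. Since $A_Q$ contains a neighborhood of $K_Q$, (9) shows that Lemma 3 applies with $G_t=E_t$ and every $w$. Hence $I_{Q,n}(y)\to D(y\|\mu_Q)$, and (12) gives the result. □

## 6. Binary reviews and primitive examples

With two categories, identify a law with its probability of a top review, and suppose $\max\pi_0<\min\pi_1$. Selection is positive if both $\pi_Q$ are nondecreasing and negative if both are nonincreasing. The sharp bound $\bar d_Q$ equals $c_Q$ in the first case and $d_Q$ in the second. Let $y^*\in(\mu_0,\mu_1)$ solve $D(y^*\|\mu_0)=D(y^*\|\mu_1)$.

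**COROLLARY 1 (Binary rates).** *Take a regular schedule with $S_n=Z_n$. The following limits hold almost surely under the corresponding quality.*

*(a) Under negative selection, $R_{Q,n}\to c_Q$ for both $Q$.*

*(b) Under positive selection with $\pi_0(1)<y^*<\pi_1(0)$, $R_{Q,n}\to c_Q$ for both $Q$.*

*(c) Under positive selection with $y^*>\pi_1(0)$, $\liminf_nR_{0,n}=j_0\in(d_0,c_0)$ and $R_{1,n}\to c_1$.*

*The case $y^*<\pi_0(1)$ follows from (c) by interchanging qualities and categories.*

PROOF. Quality zero is recognizable exactly when $\max\pi_0<y^*$, and quality one exactly when $\min\pi_1>y^*$. Theorem 2 gives (a) and (b).

In (c), all hypotheses of Theorem 3 hold, including (17). Direct expansion gives

$$c_0-j_0=D(\nu\|\mu_1)-r_0+(\nu-\mu_0)\log\frac{\mu_1(1-\nu)}{\nu(1-\mu_1)}>0. \tag{21}$$

A confusion cost for quality zero would arise at some $x\in[\mu_0,\nu)$, and by (11) it would be at most $D(x\|\mu_0)<r_0$. The proof of Theorem 3 shows that $w_0\ge w_1+\kappa>r_0$. Hence $w_0=\infty$, and (11), (12), and (14) give $R_{1,n}\to c_1$. □

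The last term of (21) remains positive at $y^*=\nu$. The lower limit therefore jumps as a market passes from (b) to (c). The gain $c_0/j_0$ from coarsening is also unbounded across markets. To see this, take affine review laws with $\mu_0<\mu_1$ fixed and $\mu_0<\pi_0(1)<\nu$, and let $\nu\downarrow\mu_0$.

The lower limit in (c) cannot in general be replaced by a limit.

**PROPOSITION 2 (Intermittent recovery).** *In case (c), some regular schedule with $S_n=Z_n$ has $\limsup_nR_{0,n}=c_0$, $\mathbb P_0$-almost surely.*

PROOF. Begin with samples of size $\lfloor(\log n)^2\rfloor$ from the whole past. Modify this schedule in stages $s=1,2,\dots$. Before stage $s$ it is regular, so $w_0=\infty$ and (20) holds along a subsequence.

Take $n$ in that subsequence, beyond all earlier changes, and put $m=\lceil(1+1/s)m_n\rceil$. Give customers $n,\dots,2n-1$ the common pool $V_n$ and sample size $m$. Give customer $2n$ the pool $\{n,\dots,2n-1\}$ and the same sample size. For $n\le t<2n$, as $n$ grows along the subsequence,

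$$I_{0,t}(y)=D(y\|\mu_0)+o(1),\qquad I_{1,t}(y)\le\frac{s}{s+1}r_0+D(y\|\nu)+o(1).$$

By (18), $I_{0,t}-I_{1,t}\ge r_0/(s+1)-o(1)$ on $K_1$. Every sample near $K_1$ thus gives these customers a posterior near one. They share one exceptional event $E_n$, so (9) and Azuma's inequality make $\{\|U_{2n}-\mu_1\|>\varepsilon\}$ negligible under $\mathbb P_1$ for each $\varepsilon>0$. Choose $n$ large enough that $I_{1,2n}(\mu_0)>c_0-1/s$. Later stages leave this number unchanged.

The final schedule has $m_t\sim(\log t)^2$ and $M_t\ge(t-1)/2$, so it is regular. Equations (11) and (12) finish the proof. □

In the primitive model, a customer buys when $\theta\ge p-q$. A buyer leaves the top review when $\zeta\ge\lambda_1+p-\theta-Q$. Xon takes independent $\theta\sim U[-1,1]$ and $\zeta\sim U[-2,2]$, with $p=1/5$ and $\lambda_1=4/5$. Selection is positive, and

$$\pi_0(0)=\frac4{25},\qquad\pi_0(1)=\frac{99}{400},\qquad\pi_1(0)=\frac{13}{50},\qquad\pi_1(1)=\frac{189}{400}.$$

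Here $y^*\approx0.3005>\pi_1(0)$, so case (c) applies, with $j_0=\frac1{10}\log\frac{273}{148}$. Table 1 compares the systems.

TABLE 1. Exponents per review read in Xon's market

| System | $Q=0$ | $Q=1$ |
|---|---|---|
| First $m_n$ reviews, in order | 0.028790 | 0.118136 |
| Fresh sample, exact frequency (lower limit) | 0.061226 | 0.266232 |
| Fresh sample, coarsened frequency | 0.217554 | 0.266232 |
| Sharp bound under complete learning | 0.217554 | 0.266232 |

Case (b) also arises from uniform primitives. Take $\theta\sim U[-4,4]$, $\zeta\sim U[-3,3]$, $p=1$, and $\lambda_1=2$. Then

$$\pi_Q(q)=\frac1{48}\int_{-q}^3(1+u+Q)\,du.$$

The four endpoint probabilities, in the order above, are $15/96$, $16/96$, $21/96$, and $24/96$. The cutoff $y^*\approx0.2004$ lies in the separation gap. Exact frequencies from fresh samples therefore attain the sharp bound under both qualities. Under quality zero they yield $c_0\approx0.0259$, against $d_0\approx0.0124$.

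## 7. Scope

Xon's refutation of Theorem 4 of Acemoglu et al. (2022) is unaffected. It concerns summaries of all reviews and measures learning per review written. The systems constructed here sample a vanishing fraction of the history. They show that the same-belief bound does not extend to learning per review read, and Theorem 1 gives its exact replacement. The upper bound covers every content-independent sampling rule with superlogarithmic samples and complete learning. Attainment for general review laws is shown with samples of order $\sqrt n$.

The fresh-sample results require (7). They do not cover samples that are a fixed fraction of the pool, or pools with a substantial share of much less informed reviewers. For binary reviews with positive or negative selection, Corollary 1 determines both lower limits except when selection is positive and $y^*$ equals $\pi_0(1)$ or $\pi_1(0)$. With more categories, markets outside the hypotheses of Theorems 2 and 3 remain unclassified for exact frequencies, although Theorem 1 and Proposition 1 apply to them.
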